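\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}
\newcommand{\g}{\mathfrak g}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\Oc}{\mathcal O}

\begin{document}

\title{Trading interior obstacles for running cost in mean field games with partial boundary measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}

We ask whether an absorbing obstacle and the running cost $K$ of a mean field game (MFG) can be told apart when the shape and topology of the obstacle are unrestricted and the players pay a toll $h$ on reaching it. We consider the quadratic MFG with an absorbing outer boundary. Obstacles lie in a fixed compact part of the domain, tolls are Lipschitz, and costs are bounded, H\"older in position and Lipschitz in density, with fixed bounds.

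We first find all limits of such games as the obstacle degenerates. They are MFGs with an exponential exit term carried by a capacitary measure $\mu$. We then solve the inverse problem in this closed class, for nondecreasing costs or small initial densities. The data are the outflow through one boundary patch during an arbitrarily short initial time, for all initial densities below a given level. They determine the region accessible from the boundary, the toll on its rim and, inside it, $e^{-h/2}\mu$ and $K+2\mu$ up to that density level. Conversely, games that share these quantities at all densities have the same boundary data.

As a result, the density-dependent part of the cost is stable uniformly over all obstacles, in a weighted norm and with a non-explicit modulus. So is the whole cost if the toll is known. If the toll is unknown, this fails: clouds of small obstacles can asymptotically conceal a prescribed smooth change of the cost that is independent of the density.

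\section{Introduction}

\subsection{Background and problem setup}

Mean field games \cite{HMC,LL} describe the Nash equilibria of large populations, and their inverse problems ask for the incentives behind an observed behaviour. Liu, Mou and Zhang \cite{LMZ} recovered analytic costs from the total cost of the players. Boundary data were used in \cite{LZ,LLZ}, and Liu and Lo \cite{LLo} identified polyhedral inclusions in stationary games. See \cite{Ren} for a recent survey.

Our starting point is the work of Ding, Liu and Zheng \cite{DLZ} on the joint recovery of a running cost and an absorbing obstacle. They view the obstacle as a zone, such as a car park, where players leave the game for a fee. In their theorems the obstacle is smooth and the fee is zero.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain of class $C^{2+\alpha}$, $0<\alpha<1$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Obstacles lie in a fixed open set $\Oc\Subset\Omega$ such that $\Omega\setminus\overline\Oc$ is connected. An open set $D$, possibly empty, is a \emph{regular obstacle} if it is of class $C^{2+\alpha}$ and $\Omega\setminus\overline D$ is connected. With the diffusion coefficient scaled to one and a toll $h$ included, the system of \cite{DLZ} reads
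\begin{equation}\label{mfg}
\begin{cases}
-\partial_tv-\Delta v+\frac12|\nabla v|^2=K(x,\rho)&\text{in }(\Omega\setminus\overline D)\times(0,T),\\
\partial_t\rho-\Delta\rho-\nabla\cdot(\rho\nabla v)=0&\text{in }(\Omega\setminus\overline D)\times(0,T),\\
v=h,\quad\rho=0&\text{on }\partial D\times(0,T),\\
v=0,\quad\rho=0&\text{on }\Sigma,\\
v(\cdot,T)=0,\quad\rho(\cdot,0)=\rho_0&\text{in }\Omega\setminus\overline D.
\end{cases}
\end{equation}
The inputs range over $\mathcal H_R=\{\rho_0\in L^\infty(\Omega):0\le\rho_0\le R\}$. Players placed inside the obstacle leave at once.

Fix $\tau\in(0,T]$, a nonempty open set $\Gamma\subset\partial\Omega$, and a weight $q\in C^{2+\alpha}(\partial\Omega)$ supported in $\Gamma$, with $q\ge0$ and $q\not\equiv0$. We use two measurement maps,
\[
\Lambda^{\rm out}(\rho_0)=-\int_\Gamma q\,\partial_\nu\rho\,dS\in L^1(0,\tau),\qquad
\Lambda^{\rm full}(\rho_0)=(\partial_\nu v,\partial_\nu\rho)\in L^1(\Sigma)^2 .
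\]
The first counts the players who leave through $\Gamma$ and does not involve the value function. The second is the complete lateral Cauchy data. The Dirichlet measurement map of \cite{DLZ} lies between them. Our positive results use only $\Lambda^{\rm out}$, and our counterexamples hold for $\Lambda^{\rm full}$.

One small exit is hardly felt by the players. Many small exits change the value function everywhere, as a running cost does. This raises a question that uniqueness theorems leave open.
\begin{quote}
\emph{If two games have nearly the same boundary data, must their running costs be close, whatever the shape and topology of their obstacles?}
\end{quote}
The answer is governed by the \emph{relaxed system}
\begin{equation}\label{rel}
\begin{cases}
-\partial_tv-\Delta v+\frac12|\nabla v|^2+2\mu\,\bigl(e^{(v-h)/2}-1\bigr)=K(x,\rho),\\
\partial_t\rho-\Delta\rho-\nabla\cdot(\rho\nabla v)+\mu\,e^{(v-h)/2}\rho=0,
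\end{cases}
\qquad\text{in }Q,
\end{equation}
where $\mu$ is a measure that may take the value $+\infty$. System \eqref{mfg} is the case in which $\mu$ is infinite on $\overline D$ and zero elsewhere. When $\mu$ is a function, we have
\[
2\mu\bigl(e^{(v-h)/2}-1\bigr)=\max_{r\ge0}\Bigl\{r(v-h)-2\Bigl(r\log\frac r\mu-r+\mu\Bigr)\Bigr\},
\]
with maximizer $r=\mu e^{(v-h)/2}$. So \eqref{rel} is again an MFG system: each player also chooses an exit rate $r$ and pays for its entropy relative to $\mu$. The coefficients enter \eqref{rel} only through
\begin{equation}\label{inv}
K+2\mu\qquad\text{and}\qquad e^{-h/2}\mu .
\end{equation}

We summarize the results. Tolls and costs obey the bounds of Definition \ref{adm}. In (ii) and (iii) we also assume that $K$ is nondecreasing in $\rho$ or that $R$ is small.

\medskip
\emph{(i) Homogenization} (Theorem \ref{hom})
\begin{itemize}
\item For any sequence of obstacles, a subsequence of the equilibria of \eqref{mfg} converges, together with its Cauchy data, to a solution of \eqref{rel}. Every capacitary measure carried by $\overline\Oc$ arises from finite unions of balls near $\overline\Oc$.
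\end{itemize}

\emph{(ii) Simultaneous recovery} (Theorem \ref{main} and Corollary \ref{hard})
\begin{itemize}
\item The map $\Lambda^{\rm out}$ determines the region accessible from $\partial\Omega$, the toll on its rim, and the quantities \eqref{inv} in that region for densities up to $R$. Games that share these at all densities have the same $\Lambda^{\rm full}$.
\item In particular, among regular obstacles, $\Lambda^{\rm out}$ determines $D$, $h|_{\partial D}$, and $K$ on $(\Omega\setminus\overline D)\times[0,R]$.
\end{itemize}

\emph{(iii) Stability and its failure} (Theorems \ref{stab} and \ref{trade})
\begin{itemize}
\item The interaction $K(x,\rho)-K(x,0)$ is stable in a weighted norm, with a modulus independent of the obstacles. If the toll or $K(\cdot,0)$ is known, so are the whole cost and the harmonic measure of $\Gamma$ outside the obstacle.
\item Otherwise the answer is no. For any $c\in C_c^\infty(\Oc)$, the costs $K$ and $K+c$ give asymptotically equal Cauchy data for suitable regular obstacles, even with tolls as close as we wish.
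\end{itemize}

\subsection{Technical developments and discussion}

That many small Dirichlet holes act as a potential is classical \cite{RT,CM}. We rely on the theory of capacitary measures of Dal Maso and Mosco \cite{DM}. Casado-D\'iaz \cite{CD} found an exponential extra term for a single elliptic equation with quadratic gradient growth. Result (i) combines these ideas with the Hopf--Cole form of quadratic MFGs \cite{Gu}. Games with absorption or voluntary exit were studied in \cite{CF,Be}. A different homogenization problem, in which the MFG structure can be lost, was treated in \cite{CDM}. We are not aware of earlier work that derives \eqref{rel} from \eqref{mfg}, or that studies its inverse problem.

The main work lies in (ii). The scheme of \cite{DLZ}, like that of \cite{LLLS} for semilinear elliptic equations, finds a smooth obstacle by unique continuation and then an analytic nonlinearity by higher-order linearization. Salo and Tzou \cite{ST} showed in the elliptic setting that one weighted boundary measurement per input can suffice. These tools do not reach our class. Unique continuation fails for general $\mu$, and our costs are only Lipschitz. Moreover, the first linearization contains an unknown time-dependent drift, because $h$ and $K(\cdot,0)$ need not vanish. We use three other arguments.

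First, small populations determine a family of elliptic solutions up to one unknown positive factor. An identity involving two Laplace frequencies removes this factor. It is related to identities used for interior data in \cite{Al,BR}.

Second, we show that the outflow determines the total cost $v(\cdot,0)$, for every input supported in the accessible region. The game has a potential \cite{LL}. If the potentials of two games differed, maximizing their difference would produce a population in which \emph{every} player pays more in one game than in the other. A comparison principle would then separate the early outflows.

Third, rapidly oscillating inputs read $\partial_\rho K$ off the total cost. Their asymptotics require no regularity of $\mu$.

Even for regular obstacles, this goes beyond the homogeneous Dirichlet theorem of \cite{DLZ}. It needs no analyticity, no condition $K(x,0)=0$ and no measurement of $v$, and it also recovers the toll. On the other hand, we do not treat the Neumann or inhomogeneous boundary conditions of \cite{DLZ}. The quadratic Hamiltonian is essential to our proofs, and the stability modulus comes from compactness.

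Section \ref{s2} treats the forward problem and its homogenization. Section \ref{s3} contains two auxiliary lemmas. The recovery results are proved in Section \ref{s4}, and the question above is answered in Section \ref{s5}.

\section{Well-posedness analysis for the relaxed MFG system}\label{s2}

We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the norms of $L^2(\Omega)$ and $L^2(Q)$. Unmarked integrals are Lebesgue integrals over $\Omega$. Sobolev functions are identified with their quasi-continuous representatives. An inequality between such functions that holds almost everywhere therefore holds outside a set of capacity zero.

\subsection{Capacitary measures and admissible classes}

A \emph{capacitary measure} is a Borel measure on $\Omega$, with values in $[0,\infty]$, that vanishes on sets of capacity zero. It defines the Hilbert space and the form
\[
V_\mu=H_0^1(\Omega)\cap L^2(\mu),\qquad a_\mu(f,g)=\int\nabla f\cdot\nabla g+\int fg\,d\mu .
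\]
Measures with the same space and form are identified. For a compact set $E$, let $\infty_E(S)=\infty$ if $S\cap E$ has positive capacity, and $\infty_E(S)=0$ otherwise. Then $V_{\infty_E}=H_0^1(\Omega\setminus E)$. We identify an obstacle $D$ with $\infty_{\overline D}$.

For $f\in H^{-1}(\Omega)$, let $G_\mu f\in V_\mu$ solve $a_\mu(G_\mu f,\cdot)=f$ on $V_\mu$. One says that $\mu_j$ \emph{$\gamma$-converges} to $\mu$ if $G_{\mu_j}f\to G_\mu f$ in $L^2(\Omega)$ for all such $f$. We use two known facts, which hold in every bounded open set.
\begin{itemize}
\item[(F1)] Under $\gamma$-convergence, the capacitary measures form a compact metrizable space. Those that vanish outside a given compact set form a closed subset \cite{DM,BB}.
\item[(F2)] If $\mu$ vanishes outside a compact set $S$, then it is the $\gamma$-limit of measures $\infty_{E_j}$, where each $E_j$ is a finite union of disjoint closed balls in any prescribed neighbourhood of $S$. For Radon measures this is the construction of \cite{DMM}, and a general $\mu$ is equivalent to an increasing limit of Radon ones \cite{DM}.
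\end{itemize}

\begin{defn}[Admissible classes]\label{adm}
Let $L,R>0$.
\begin{itemize}
\item[(i)] $\A_L$ is the set of \emph{games} $\g=(\mu,h,K)$ with the following properties. The capacitary measure $\mu$ vanishes outside $\overline\Oc$. The toll $h:\overline\Omega\to\mathbb R$ vanishes on $\partial\Omega$ and satisfies $\|h\|_\infty+\operatorname{Lip}h\le L$. The cost $K:\overline\Omega\times[0,\infty)\to\mathbb R$ satisfies
\[
|K|\le L,\qquad |K(x,z)-K(x',z')|\le L\bigl(|x-x'|^\alpha+|z-z'|\bigr).
\]
\item[(ii)] Let $R_0=R_0(L,T)>0$ be the constant fixed in the proof of Theorem \ref{wp}. If $R\le R_0$, put $\A_{L,R}=\A_L$. If $R>R_0$, let $\A_{L,R}$ consist of the games in $\A_L$ whose cost is nondecreasing in $z$.
\end{itemize}
Convergence of games means $\gamma$-convergence of $\mu$, uniform convergence of $h$ and locally uniform convergence of $K$.
\end{defn}

By (F1) and the Arzel\`a--Ascoli theorem, both classes are compact metrizable spaces. This section does not use the connectedness of $\Omega\setminus\overline\Oc$, so we may enlarge $\Oc$ when applying (F2).

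The space $V_\mu$ is stable under multiplication by Lipschitz functions. Its closure in $L^2(\Omega)$ is therefore $L^2(\Omega_\mu)$ for a measurable set $\Omega_\mu\supset\Omega\setminus\overline\Oc$. Let $A$ be the self-adjoint operator of $a_\mu$ in $L^2(\Omega_\mu)$, and put $P_t=e^{-tA}1_{\Omega_\mu}$. By the Beurling--Deny criteria, $P_t$ preserves positivity and contracts $L^2$ and $L^\infty$.

On $L^2(\Omega)$ we have $P_t=f_t(G_\mu)$, where $f_t(r)=e^{-t/r}$ and $f_t(0)=0$. Since $L^2$ embeds compactly in $H^{-1}$, $\gamma$-convergence implies norm convergence of $G_\mu$ on $L^2$. Hence it implies norm convergence of $P_t$ for each $t>0$.

\subsection{Equilibria and their limits}

Put $F=K/2$ and $\theta=e^{-h/2}$. The substitution $\phi=e^{-v/2}$, $\psi=\rho/\phi$ turns \eqref{rel} into
\begin{equation}\label{hc}
\begin{cases}
-\partial_t\phi-\Delta\phi+\mu(\phi-\theta)+W\phi=0,&\phi(T)=1,\\
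\partial_t\psi-\Delta\psi+\mu\psi+W\psi=0,&\psi(0)=\rho_0/\phi(0),
\end{cases}
\end{equation}
with $W=F(x,\phi\psi)$. For a given $W\in L^\infty(Q)$ we read \eqref{hc} variationally. That is, $\phi-\theta$ and $\psi$ lie in $L^2(0,T;V_\mu)\cap H^1(0,T;V_\mu^*)$, test functions lie in $V_\mu$, and the end conditions are imposed on $\Omega_\mu$. Equivalently, with $\Theta=\theta+G_\mu\Delta\theta$,
\begin{equation}\label{mild}
\begin{aligned}
\phi(t)&=\Theta+P_{T-t}(1-\Theta)-\int_t^TP_{s-t}(W\phi)(s)\,ds,\\
\psi(t)&=P_t\bigl(\rho_0/\phi(0)\bigr)-\int_0^tP_{t-s}(W\psi)(s)\,ds .
\end{aligned}
\end{equation}
We denote the solutions by $\phi[W]$ and $\psi[W,\rho_0]$. Their product $\rho[W,\rho_0]$ is linear in $\rho_0$.

An \emph{equilibrium} is a pair $(v,\rho)=(-2\log\phi[W],\rho[W,\rho_0])$ with $W=F(x,\rho)$. Every classical solution of \eqref{mfg}, extended by $(h,0)$ in $D$, is an equilibrium.

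\begin{lem}\label{est}
Let $|W|,|\tilde W|\le L$ and $\rho_0\in L^\infty(\Omega)$. Write $\phi,\psi,\rho$ and $\tilde\phi,\tilde\psi,\tilde\rho$ for the corresponding solutions. The following hold with $C=C(L,T)$.
\begin{itemize}
\item[(i)] $C^{-1}\le\phi\le C$, $\|\psi\|_\infty\le C\|\rho_0\|_\infty$ and $\sup_t\|\psi(t)\|\le C\|\rho_0\|$. For a fixed initial value $\psi(0)\ge0$, the solution $\psi$ is nonnegative and is nonincreasing in $W$.
\item[(ii)] $\|\tilde\phi-\phi\|_\infty\le C\|\tilde W-W\|_\infty$, and
\[
\sup_t\|\tilde\phi-\phi\|\le C\|\tilde W-W\|_Q,\qquad
\sup_t\|\tilde\rho-\rho\|\le C\|\rho_0\|_\infty\|\tilde W-W\|_Q .
\]
\item[(iii)] $\displaystyle\int\frac{\rho_0}{\phi(0)}\bigl(\phi(0)-\tilde\phi(0)\bigr)=\int_Q(\tilde W-W)\,\tilde\phi\,\psi$.
\end{itemize}
\end{lem}

\begin{proof}
The functions $(\phi-e^{L(T-t)}\max\theta)^+$ and $(e^{-L(T-t)}\min\theta-\phi)^+$ are dominated by $|\phi-\theta|$, so they lie in $V_\mu$. They vanish at $t=T$ because $\min\theta\le1\le\max\theta$. When we test the equation with them, the $\mu$-term has the favourable sign, and Gronwall's inequality shows that they vanish identically. This bounds $\phi$.

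The bounds on $\psi$ follow from \eqref{mild} and Gronwall's inequality. Testing with negative parts gives positivity and the comparison statement.

The difference $w=\tilde\phi-\phi$ solves $-\partial_tw+Aw+Ww=-(\tilde W-W)\tilde\phi$ with $w(T)=0$. This gives the bounds on $w$ in (ii), and pairing with $\psi$ gives (iii). Finally, $\tilde\psi-\psi$ solves the forward equation with source $-(\tilde W-W)\tilde\psi$ and initial value $\rho_0(1/\tilde\phi(0)-1/\phi(0))$. This gives the last bound in (ii).
\end{proof}

\begin{lem}\label{cont}
Let $(\mu_j,h_j)\to(\mu,h)$ as in Definition \ref{adm}. Let $|W_j|\le L$, and let $W_j\rightharpoonup W$ and $\rho_{0,j}\rightharpoonup\rho_0$ weakly-$*$ in $L^\infty$. Then the solutions of \eqref{hc} satisfy $\phi_j(t)\to\phi(t)$ for $t<T$ and $\psi_j(t)\to\psi(t)$ for $t>0$, strongly in $L^2(\Omega)$. Their normal derivatives converge in $L^1(\Sigma)$.
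\end{lem}

\begin{proof}
By the maximum principle, replacing $\theta_j$ by $\theta$ changes $\Theta_j$ by at most $\|\theta_j-\theta\|_\infty$. Hence $\Theta_j\to\Theta$ in $L^2$.

Along a subsequence, $W_j\phi_j$ has a weak limit $\xi$. We have $\int_0^T\|P^j_s-P_s\|_{L^2\to L^2}\,ds\to0$. Also, $f\mapsto\int_t^TP_{s-t}f(s)\,ds$ is bounded from $L^2(Q)$ into $H_0^1(\Omega)$, hence compact into $L^2(\Omega)$. By \eqref{mild}, $\phi_j(t)$ converges strongly to some $\phi_*(t)$ for every $t<T$. Then $\xi=W\phi_*$, so $\phi_*=\phi$. It follows that $\rho_{0,j}/\phi_j(0)\rightharpoonup\rho_0/\phi(0)$. Since $P_t$ is compact, the same argument applies to $\psi_j$.

In a fixed collar of $\partial\Omega$, the functions $\phi_j-1$ and $\psi_j$ are uniformly bounded, vanish on $\Sigma$, and solve heat equations with uniformly bounded sources. By the local boundary estimates for the heat equation, their gradients are equicontinuous near $\Sigma$ on compact subintervals of $(0,T)$. They are also bounded there by $C(t^{-1/2}+(T-t)^{-1/2})$. Dominated convergence gives the last claim.
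\end{proof}

Half the total cost of the population in the environment $W$ is
\[
\mathcal T(W,\rho_0)=-\int\rho_0\log\phi[W](0).
\]

\begin{lem}\label{mono}
Let $|W|,|\tilde W|\le L$ and $W_s=W+s(\tilde W-W)$. Then
\begin{equation}\label{dT}
\frac d{ds}\mathcal T(W_s,\rho_0)=\int_Q(\tilde W-W)\,\rho[W_s,\rho_0],\qquad0\le s\le1 .
\end{equation}
If $\rho_0\ge0$, then $\int_Q(\tilde W-W)\bigl(\rho[\tilde W,\rho_0]-\rho[W,\rho_0]\bigr)\le0$.
\end{lem}

\begin{proof}
Formula \eqref{dT} follows from Lemma \ref{est}(ii) and (iii). For a regular obstacle and smooth $W$, the Feynman--Kac formula gives
\[
\phi[W](x,0)=\mathbb E_x\Bigl[\Xi\,\exp\Bigl(-\int_0^\sigma W(X_s,s)\,ds\Bigr)\Bigr].
\]
Here the Brownian motion $X$, the stopping time $\sigma\le T$ and the end value $\Xi>0$ do not depend on $W$. The Cauchy--Schwarz inequality gives $\phi[\frac12(W+\tilde W)]^2\le\phi[W]\,\phi[\tilde W]$ at $t=0$.

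By (F2) and Lemma \ref{cont}, this inequality extends to all $\mu$, $W$ and $\tilde W$. So $\mathcal T(\cdot,\rho_0)$ is concave for $\rho_0\ge0$, and the derivative \eqref{dT} is nonincreasing in $s$.
\end{proof}

\begin{thm}\label{wp}
Every game in $\A_L$ has an equilibrium for every bounded $\rho_0\ge0$, and each equilibrium satisfies $0\le\rho\le C_0\|\rho_0\|_\infty$ with $C_0=C_0(L,T)$. For a game in $\A_{L,R}$ and inputs in $\mathcal H_R$, the equilibrium is unique. In that case, the equilibria for two inputs $\rho_0,\tilde\rho_0$ satisfy
\begin{equation}\label{lip}
\|\tilde W-W\|_Q\le2L\,\bigl\|\rho[W,\tilde\rho_0-\rho_0]\bigr\|_Q .
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{cont}, $W\mapsto F(x,\rho[W,\rho_0])$ is a continuous compact map of $\{|W|\le L\}\subset L^2(Q)$ into itself. Schauder's theorem gives an equilibrium, and Lemma \ref{est}(i) bounds it.

For any two equilibria with inputs in $\mathcal H_R$, write $\tilde\rho-\rho=\delta_1+\delta_2$, where
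\[
\delta_1=\rho[\tilde W,\tilde\rho_0]-\rho[W,\tilde\rho_0],\qquad\delta_2=\rho[W,\tilde\rho_0-\rho_0].
\]
If $K$ is nondecreasing, Lemma \ref{mono} gives
\[
\|\tilde W-W\|_Q^2\le L\int_Q(\tilde W-W)(\tilde\rho-\rho)\le L\int_Q(\tilde W-W)\,\delta_2 .
\]
For general $K$, Lemma \ref{est}(ii) gives
\[
\|\tilde W-W\|_Q\le LCR\sqrt T\,\|\tilde W-W\|_Q+L\|\delta_2\|_Q ,
\]
and we set $R_0=(2LC\sqrt T)^{-1}$. In both cases \eqref{lip} follows. Taking $\tilde\rho_0=\rho_0$ gives uniqueness.
\end{proof}

We compare two games by
\[
d_{\rm out}(\g_1,\g_2)=\sup\|\Lambda_1^{\rm out}(\rho_0)-\Lambda_2^{\rm out}(\rho_0)\|_{L^1},\qquad
d_{\rm full}(\g_1,\g_2)=\sup\|\Lambda_1^{\rm full}(\rho_0)-\Lambda_2^{\rm full}(\rho_0)\|_{L^1}.
\]
The suprema run over $\rho_0\in\mathcal H_R$ and over all equilibria with that input. Both quantities satisfy the triangle inequality, and $d_{\rm out}\le\|q\|_\infty d_{\rm full}$.

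\begin{thm}\label{hom}
Every sequence in $\A_L$ has a convergent subsequence. Every game in $\A_L$ is a limit of games with the same toll and cost whose obstacles are finite unions of disjoint balls in any given neighbourhood of $\overline\Oc$. If $\g_j\to\g$, then the following hold.
\begin{itemize}
\item[(i)] Let $\rho_{0,j}\rightharpoonup\rho_0$ weakly-$*$ in $\mathcal H_R$, and let $(v_j,\rho_j)$ be equilibria of $\g_j$ with these inputs. A subsequence converges to an equilibrium $(v,\rho)$ of $\g$ with input $\rho_0$. More precisely, $v_j(t)\to v(t)$ for $t<T$ and $\rho_j(t)\to\rho(t)$ for $0<t<T$ in $L^2(\Omega)$, and the Cauchy data converge in $L^1(\Sigma)$.
\item[(ii)] If $\Lambda^{\rm full}_\g$ is single-valued on $\mathcal H_R$, for instance if $\g\in\A_{L,R}$, then $d_{\rm full}(\g_j,\g)\to0$.
\end{itemize}
\end{thm}

\begin{proof}
The first two statements follow from (F1) and (F2). For (i), take a subsequence with $W_j\rightharpoonup W$ and apply Lemma \ref{cont}. Then $\rho_j\to\rho[W,\rho_0]$ strongly in $L^2(Q)$, so $W_j=F_j(x,\rho_j)\to F(x,\rho[W,\rho_0])$. The limit is therefore an equilibrium. On $\Sigma$ we have $\partial_\nu v=-2\partial_\nu\phi$ and $\partial_\nu\rho=\partial_\nu\psi$, so the Cauchy data converge.

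If (ii) failed, we could choose weakly-$*$ convergent inputs $\rho_{0,j}$ along which the data of $\g_j$ and $\g$ stay apart. Applying (i) to $(\g_j)$ and to the constant sequence $\g$ gives a contradiction.
\end{proof}

\section{The linearized system and two auxiliary lemmas}\label{s3}

\subsection{The accessible region}

Fix $\g\in\A_L$. Write $F^0=F(\cdot,0)$ and $N=F-F^0$, so that $|N|\le L$. Let $\phi^0=\phi[F^0]$ be the solution for the empty population. Put
\[
B=A+F^0,\qquad S_t=e^{-tB}1_{\Omega_\mu},\qquad b_\lambda(f,g)=a_\mu(f,g)+\int(F^0+\lambda)fg .
\]
Extend $q$ to a nonnegative function in $C^2(\overline\Omega)$ that vanishes near $\overline\Oc$. For $\lambda>L$, define $u_\lambda,p\in q+V_\mu$ by
\[
b_\lambda(u_\lambda,f)=0,\qquad a_\mu(p,f)=0\qquad\text{for all }f\in V_\mu .
\]
Both functions take values in $[0,\max q]$. The function $p=q+G_\mu\Delta q$ is the $q$-weighted harmonic measure of $\Gamma$ in the presence of the obstacle. We call
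\[
\U=\{p>0\}
\]
the \emph{accessible region}, defined up to null sets, and put $V=V_\mu\cap L^2(\U)$. By the strong maximum principle, $\U\supset\Omega\setminus\overline\Oc$. If $\mu=\infty_E$, then $\U$ is the component of $\Omega\setminus E$ adjacent to $\partial\Omega$, and $V=H_0^1(\U)$.

\begin{lem}\label{acc}
Let $\lambda>L$ and $0\le g\in L^2(\Omega)$. Put $J_g(t)=-\int_\Gamma q\,\partial_\nu S_tg\,dS$.
\begin{itemize}
\item[(i)] $J_g$ is nonnegative and real-analytic on $(0,\infty)$, and $\int_0^\infty e^{-\lambda t}J_g(t)\,dt=\int gu_\lambda$.
\item[(ii)] $\{u_\lambda>0\}=\U$ up to a null set, and $S_tu_\lambda\le e^{\lambda t}u_\lambda$.
\item[(iii)] Multiplication by $1_\U$ commutes with $S_t$, and it is the $b_\lambda$-orthogonal projection of $V_\mu$ onto $V$.
\end{itemize}
\end{lem}

\begin{proof}
A function $y$ in the domain of $B$ is of class $H^2$ on the support of $q$. By Green's formula and the identity $b_\lambda(y,u_\lambda)=0$,
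\[
-\int_\Gamma q\,\partial_\nu y\,dS=\int q\,(\lambda+B)y-b_\lambda(y,q)=\int u_\lambda\,(\lambda+B)y .
\]
Hence $e^{-\lambda t}J_g(t)=-\frac d{dt}\bigl(e^{-\lambda t}\int u_\lambda S_tg\bigr)$. This function is analytic. It is nonnegative because $S_tg\ge0$ vanishes on $\partial\Omega$. Integration over $(0,\infty)$ gives (i). Since $e^{-\lambda t}\int gS_tu_\lambda$ is nonincreasing for every $g\ge0$, we also get $S_tu_\lambda\le e^{\lambda t}u_\lambda$.

The same computation applies with $(P_t,0,p)$ in place of $(S_t,\lambda,u_\lambda)$. As $e^{-Lt}P_tg\le S_tg\le e^{Lt}P_tg$, the integrals $\int gu_\lambda$ and $\int gp$ vanish for the same $g\ge0$. This proves (ii).

By (ii), $S_t$ preserves the functions bounded by a multiple of $u_\lambda$, and these are dense in $L^2(\U)$. Thus $L^2(\U)$ is invariant. Since $S_t$ is self-adjoint, $L^2(\U)$ reduces $B$, which gives (iii).
\end{proof}

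\subsection{Oscillating solutions}

The next lemma says that high frequencies do not feel the obstacle, however rough it is.

\begin{lem}\label{osc}
Let $|W|\le L$, $y\in V_\mu$ and $y_k=y\cos(kx_1)$. Let $\eta_k$ solve $\partial_t\eta_k+A\eta_k+W\eta_k=0$ with $\eta_k(0)=y_k$. Then
\[
\|\eta_k-e^{-k^2t}y_k\|_Q=o(1/k)\qquad\text{as }k\to\infty .
\]
In particular, $\|\eta_k\|_Q=O(1/k)$.
\end{lem}

\begin{proof}
Let $r_k=Ay_k-k^2y_k\in V_\mu^*$. For $f\in V_\mu$, one integration by parts gives
\[
\langle r_k,f\rangle=\int\cos(kx_1)\nabla y\cdot\nabla f+\int y_kf\,d\mu+k\int f\sin(kx_1)\,\partial_1y .
\]
The first two terms are bounded functionals on $V_\mu$, uniformly in $k$. The functions $\sin(kx_1)\partial_1y$ tend to zero weakly in $L^2$, hence strongly in $H^{-1}$. Therefore $\|r_k\|_{V_\mu^*}=o(k)$.

The difference $\eta_k-e^{-k^2t}y_k$ has zero initial value and source $-e^{-k^2t}(r_k+Wy_k)$. This source has norm $o(1/k)$ in $L^1(0,T;V_\mu^*)$. By the spectral theorem, $\int_0^\infty\|P_tr\|^2dt=\frac12\|r\|_{V_\mu^*}^2$. Duhamel's formula and the inequalities of Minkowski and Gronwall finish the proof.
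\end{proof}

\section{Simultaneous recovery results related to relaxed MFG systems}\label{s4}

\subsection{Uniqueness up to gauge for arbitrary obstacles}

An index $i=1,2$ marks the objects that belong to the game $\g_i$.

\begin{defn}\label{equiv}
Two games are \emph{equivalent up to density $R$} if $\U_1=\U_2=:\U$, $V_1=V_2=:V$, and for all $f\in V$ and $0\le z\le R$,
\begin{gather}
\int f^2K_1(x,z)+2\int f^2d\mu_1=\int f^2K_2(x,z)+2\int f^2d\mu_2,\label{E1}\\
\int f^2\theta_1\,d\mu_1=\int f^2\theta_2\,d\mu_2,\label{E2}\\
1_\U(\theta_1-\theta_2)\in V.\label{E3}
\end{gather}
They are \emph{equivalent} if this holds for every $R$.
\end{defn}

Conditions \eqref{E1} and \eqref{E2} say that the quantities \eqref{inv} agree in $\U$. Condition \eqref{E3} says that the tolls agree on the rim of $\U$. Note that a bounded function $m$ with $\int mf^2=0$ for all bounded $f\in V$ vanishes almost everywhere in $\U$. To see this, polarize and use the functions $p\chi$ with $\chi\in C_c^\infty(\Omega)$.

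\begin{thm}\label{main}
\leavevmode
\begin{itemize}
\item[(i)] Let $\g_1,\g_2\in\A_{L,R}$. If $\Lambda_1^{\rm out}(\rho_0)=\Lambda_2^{\rm out}(\rho_0)$ for all $\rho_0\in\mathcal H_R$, then $\g_1$ and $\g_2$ are equivalent up to density $R$.
\item[(ii)] Let $\g_1,\g_2\in\A_L$ be equivalent up to density $C_0R$, with $C_0$ from Theorem \ref{wp}. Then for each $\rho_0\in\mathcal H_R$ the two games have the same set of equilibria after restriction to $\U\times(0,T)$. In particular, they have the same Cauchy data.
\end{itemize}
\end{thm}

For nondecreasing costs, therefore, the outflows agree for all bounded inputs if and only if the games are equivalent.

\begin{proof}
Steps I--V prove (i), and Step VI proves (ii).

\medskip
\emph{Step I. Determination of the accessible region.}
Take $\rho_0=\epsilon g$ with $0\le g\le1$. Then $|W-F^0|\le C\epsilon$, and Lemma \ref{est} gives
\[
e^{-C\epsilon}S_t\bigl(g/\phi^0(0)\bigr)\le\psi(t)/\epsilon\le e^{C\epsilon}S_t\bigl(g/\phi^0(0)\bigr).
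\]
All three functions vanish on $\partial\Omega$, so their outflows obey the same inequalities. Letting $\epsilon\to0$, we find that $J_{g/\phi^0(0)}$ is the same for both games on $(0,\tau)$. By analyticity it is the same on $(0,\infty)$. Lemma \ref{acc}(i) now gives
\begin{equation}\label{ratio}
u_{1,\lambda}=m\,u_{2,\lambda}\quad\text{for all }\lambda>L,\qquad m=\phi_1^0(0)/\phi_2^0(0).
\end{equation}
The function $m$ is bounded above and below by positive constants. Hence $\U_1=\U_2=:\U$.

We claim that $m=1$ on $\U$. Fix $\lambda'>\lambda>L$, and write $u_i=u_{i,\lambda}$ and $w_i=u_{i,\lambda'}$. The functions $u_1-u_2$ and $w_1-w_2$ lie in $H_0^1(\Omega)$. By \eqref{ratio}, for either $i$ they are bounded by multiples of $u_i$ and $w_i$ respectively. So both lie in $V_{\mu_1}\cap V_{\mu_2}$. Moreover,
\[
u_i(w_1-w_2)=w_i(u_1-u_2)
\]
almost everywhere, hence $\mu_i$-almost everywhere.

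Test the equation of $u_i$ with $w_1-w_2$ and the equation of $w_i$ with $u_1-u_2$, and subtract. The terms with $\mu_i$ and $F_i^0$ cancel. For both $i=1$ and $i=2$ we are left with
\[
\int\bigl(\nabla w_1\cdot\nabla u_2-\nabla u_1\cdot\nabla w_2\bigr)=(\lambda'-\lambda)\int w_i(u_1-u_2).
\]
The left side does not depend on $i$. Therefore
\[
0=\int(w_1-w_2)(u_1-u_2)=\int(m-1)^2u_2w_2 .
\]
By Lemma \ref{acc}(ii), we conclude that
\begin{equation}\label{step1}
\phi_1^0(0)=\phi_2^0(0)\ \text{ on }\U,\qquad u_1=u_2=:u .
\end{equation}

\medskip
\emph{Step II. Identification of $K(\cdot,0)+2\mu$.}
Test the two equations for $u$ with $u\chi$, where $\chi\in C_c^\infty(\Omega)$. This shows that the finite signed measures $u^2(\mu_i+F_i^0\,dx)$ coincide. Let $\mathcal C$ be the space of $f\in H_0^1(\Omega)$ such that $|f|$ is bounded by a multiple of $u$. Then $\mathcal C\subset V_1\cap V_2$, and the forms $b_{1,\beta}$ and $b_{2,\beta}$ agree on $\mathcal C$ for every $\beta$.

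Let $\beta>\lambda$, and let $|g|$ be bounded by a multiple of $u$. By Lemma \ref{acc}(ii), the functions $f_i=(\beta+B_i)^{-1}g$ lie in $\mathcal C$. Hence
\[
b_{1,\beta}(f_1-f_2,f)=b_{1,\beta}(f_1,f)-b_{2,\beta}(f_2,f)=0\qquad\text{for all }f\in\mathcal C,
\]
so $f_1=f_2$. Such $g$ are dense in $L^2(\U)$. Thus $B_1$ and $B_2$ have the same part in $L^2(\U)$. Equality of the form domains and of the forms means that $V_1=V_2$ and that \eqref{E1} holds for $z=0$. From now on, $S_t$ denotes the common semigroup on $L^2(\U)$.

\medskip
\emph{Step III. Identification of the toll.}
Define $Z_i\in\theta_i+V_{\mu_i}$ by
\begin{equation}\label{Z}
b_{i,\lambda}(Z_i-\theta_i,f)=-\int\nabla\theta_i\cdot\nabla f-\int(F_i^0+\lambda)\theta_if,\qquad f\in V_{\mu_i}.
\end{equation}
Then $(-\partial_t+B_i)(\phi_i^0-Z_i)=\lambda Z_i$. So on $\U$ we have
\begin{equation}\label{phi0}
\phi_i^0(t)=Z_i+S_{T-t}\bigl(1_\U(1-Z_i)\bigr)+\lambda\int_0^{T-t}S_s(1_\U Z_i)\,ds .
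\end{equation}
By \eqref{step1}, the operator $I-S_T+\lambda\int_0^TS_s\,ds$ annihilates $1_\U(Z_1-Z_2)$. At a spectral value $\sigma\ge-L$ of $B$, its symbol is $(\sigma+\lambda)\int_0^Te^{-s\sigma}ds>0$. Hence $Z_1=Z_2$ on $\U$.

We now show that, given the conclusion of Step II,
\begin{equation}\label{iff}
Z_1=Z_2\text{ on }\U\quad\Longleftrightarrow\quad\eqref{E2}\text{ and }\eqref{E3}.
\end{equation}
Put $\zeta=1_\U(\theta_1-\theta_2)$. The left statement says that $\zeta$ equals $1_\U(Z_2-\theta_2)-1_\U(Z_1-\theta_1)$, which is an element of $V$. Two elements of $V$ are equal exactly when they have the same $b_{1,\lambda}$-product with every $f\in V$. We compute these products with \eqref{Z} and Lemma \ref{acc}(iii). The gradient terms cancel, because $\nabla f=0$ almost everywhere outside $\U$. So the left statement of \eqref{iff} holds if and only if $\zeta\in V$ and
\begin{equation}\label{star}
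\int\zeta f\,d\mu_1=\int(F_1^0-F_2^0)\,\theta_2f\qquad\text{for all }f\in V .
\end{equation}

Take $f=gg'$ with bounded $g,g'\in V$. By \eqref{E1} at $z=0$, the right side of \eqref{star} equals $\int\theta_2gg'\,d\mu_2-\int\theta_2gg'\,d\mu_1$. For such $f$, then, \eqref{star} is the polarized form of \eqref{E2}. By truncation, it is enough to have \eqref{E2} for bounded functions. It is also enough to have \eqref{star} for such products. Indeed, any $f\in V$ is the dominated pointwise limit of $\max(-j,\min(f,j))\cdot\min(1,j|f|)$. This proves \eqref{iff}, and with it \eqref{E2} and \eqref{E3}.

\medskip
\emph{Step IV. The outflow determines the total cost.}
Let $\mathcal R=\{\rho_0:0\le\rho_0\le R1_\U\}$ and $\hat F(x,z)=\int_0^zF(x,s)\,ds$. For either game, and for the equilibrium with input $\rho_0\in\mathcal R$, define the potential
\[
\mathcal V(\rho_0)=\mathcal T(W,\rho_0)-\int_Q\bigl(W\rho-\hat F(x,\rho)\bigr).
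\]
Then $\mathcal V(0)=0$. By Theorems \ref{wp} and \ref{hom}, $\mathcal V$ is weakly-$*$ continuous on $\mathcal R$. For two inputs we have
\begin{align*}
\mathcal V(\tilde\rho_0)-\mathcal V(\rho_0)={}&\mathcal T(\tilde W,\tilde\rho_0-\rho_0)
+\Bigl[\mathcal T(\tilde W,\rho_0)-\mathcal T(W,\rho_0)-\int_Q(\tilde W-W)\rho\Bigr]\\
&+\int_Q\bigl[\hat F(x,\tilde\rho)-\hat F(x,\rho)-\tilde W(\tilde\rho-\rho)\bigr].
\end{align*}
By \eqref{lip} and Lemma \ref{est}, both $\|\tilde W-W\|_Q$ and $\|\tilde\rho-\rho\|_Q$ are $O(\|\tilde\rho_0-\rho_0\|)$. The second term is of quadratic order by \eqref{dT} and Lemma \ref{est}(ii). So is the third, since $F$ is Lipschitz and $\tilde W=F(x,\tilde\rho)$. Replacing $\tilde W$ by $W$ in the first term also costs a quadratic error. Thus
\begin{equation}\label{grad}
\mathcal V(\tilde\rho_0)-\mathcal V(\rho_0)=-\int(\tilde\rho_0-\rho_0)\log\phi(0)+O\bigl(\|\tilde\rho_0-\rho_0\|^2\bigr).
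\end{equation}

Suppose that $\mathcal V_1>\mathcal V_2$ somewhere on $\mathcal R$. For small $\kappa>0$, the functional $\mathcal V_1(\rho_0)-\mathcal V_2(\rho_0)-\kappa\int\rho_0$ then has a positive maximum on the weakly-$*$ compact set $\mathcal R$. Let $\rho_0$ be a maximizer, so that $\rho_0\ne0$. Compare it with $(1-s1_E)\rho_0$ for a measurable set $E$, and let $s\downarrow0$. By \eqref{grad},
\[
\phi_2(0)\ge e^\kappa\phi_1(0)\quad\text{almost everywhere on }\{\rho_0>0\}.
\]
Hence $\psi_1(0)\ge e^\kappa g$, where $g=\psi_2(0)$ is a nonzero, nonnegative element of $L^2(\U)$. Since $|N_i|\le L$, comparison gives
\[
\psi_1(t)\ge e^{\kappa-Lt}S_tg,\qquad\psi_2(t)\le e^{Lt}S_tg .
\]
The outflows are equal, so $(e^{\kappa-Lt}-e^{Lt})J_g(t)\le0$ on $(0,\tau)$. Thus $J_g$ vanishes for small $t$, and by analyticity for all $t$. By Lemma \ref{acc}(i), this contradicts $\int gu>0$.

Exchanging the two games, we obtain $\mathcal V_1=\mathcal V_2$ on $\mathcal R$. Differences of elements of $\mathcal R$ span $L^\infty(\U)$, so \eqref{grad} yields
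\begin{equation}\label{total}
\phi_1(0)=\phi_2(0)\ \text{ on }\U,\qquad\text{for every input }\rho_0\in\mathcal R .
\end{equation}

\medskip
\emph{Step V. Recovery of the interaction.}
Fix $z\in(0,R)$ such that $F_1(x,\cdot)$ and $F_2(x,\cdot)$ are differentiable at $z$ for almost every $x$. By Fubini's theorem, almost every $z$ qualifies. Let $\rho_0=z1_\U$, and let $\varphi$ be the common value of $\phi_i(0)$ on $\U$ for this input. For bounded $y\in V$ and small $\epsilon>0$, the inputs
\[
\rho_0^k=\rho_0+\epsilon\varphi y_k,\qquad y_k=y\cos(kx_1),
\]
lie in $\mathcal R$. Consider either game, and mark the equilibrium for $\rho_0^k$ with a superscript $k$. By \eqref{total}, the number
\[
I_k=k^2\int y_k\bigl(\phi(0)-\phi^k(0)\bigr)
\]
is the same for both games.

Let $\eta_k$ be as in Lemma \ref{osc}, with $W=F(x,\rho)$. Then $\rho[W,\rho_0^k-\rho_0]=\epsilon\phi\eta_k$, so \eqref{lip} gives $\|W^k-W\|_Q=O(1/k)$. By Lemma \ref{est}(ii),
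\begin{equation}\label{small}
\sup_t\|\phi^k-\phi\|+\sup_t\|\rho^k-\rho-\epsilon\phi\eta_k\|\to0 .
\end{equation}
Lemma \ref{est}(iii), Lemma \ref{osc} and the substitution $s=k^2t$ give
\[
I_k=k^2\int_Q(W^k-W)\phi^k\eta_k
=\int_0^{k^2T}\!\!\int_\U\bigl((W^k-W)\phi^k\bigr)(x,s/k^2)\,e^{-s}y_k\,dx\,ds+o(1).
\]
The integrand is bounded by $Ce^{-s}$. We evaluate all functions at $t=s/k^2$ and use \eqref{small}, Lemma \ref{osc}, and the $L^2$-continuity of $\phi$ and $\psi$ at $t=0$. For each $s_0>0$ this gives, in $L^2(\U\times(0,s_0))$,
\[
\phi^k\to\varphi,\qquad\rho\to z,\qquad\rho^k-z-\epsilon e^{-s}\varphi y_k\to0 .
\]
Since $F$ is Lipschitz, it follows that
\[
I_k=\int_0^\infty\!\!\int_\U\bigl[F(x,z+\epsilon e^{-s}\varphi y_k)-F(x,z)\bigr]e^{-s}\varphi y_k\,dx\,ds+o(1).
\]
We use the differentiability of $F(x,\cdot)$ at $z$, dominated convergence, and the weak limit $\cos^2(kx_1)\rightharpoonup\frac12$. They give
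\[
\lim_{\epsilon\to0}\limsup_{k\to\infty}\Bigl|\frac{I_k}\epsilon-\frac14\int_\U\partial_zF(x,z)\,\varphi^2y^2\Bigr|=0 .
\]
Therefore $\int_\U(\partial_zF_1-\partial_zF_2)(x,z)\,\varphi^2y^2=0$ for all bounded $y\in V$. So $\partial_zF_1=\partial_zF_2$ almost everywhere in $\U\times(0,R)$, and hence $N_1=N_2$ there. Together with Step II, this proves \eqref{E1} and completes the proof of (i).

\medskip
\emph{Step VI. The converse.}
By \eqref{E1}, the two semigroups $S_t$ agree on $L^2(\U)$, and $N_1=N_2$ on $\U\times[0,C_0R]$. By \eqref{iff} and \eqref{phi0}, we have $\phi_1^0=\phi_2^0$ on $\U\times(0,T)$. The equilibria of either game are the solutions, with $0\le\phi\psi\le C_0R$, of
\begin{align*}
\phi(t)&=\phi^0(t)-\int_t^TS_{s-t}\bigl(N(x,\phi\psi)\phi\bigr)(s)\,ds,\\
\psi(t)&=S_t\bigl(\rho_0/\phi(0)\bigr)-\int_0^tS_{t-s}\bigl(N(x,\phi\psi)\psi\bigr)(s)\,ds .
\end{align*}
By Lemma \ref{acc}(iii), this system splits into independent systems on $\U$ and on $\Omega\setminus\U$. The first is the same for both games, and the second is solvable by Theorem \ref{wp}. Since $\U$ contains a collar of $\partial\Omega$, the Cauchy data agree.
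\end{proof}

\subsection{Uniqueness for genuine obstacles}

If $\mu=\infty_E$, then $\int f^2d\mu=0$ for all $f\in V_\mu$, and the gauge disappears.

\begin{cor}\label{hard}
Let $\g_i=(\infty_{E_i},h_i,K_i)\in\A_{L,R}$, where $E_1,E_2\subset\overline\Oc$ are arbitrary compact sets. Suppose that $\Lambda_1^{\rm out}=\Lambda_2^{\rm out}$ on $\mathcal H_R$. Then the outer components $\U_i$ of $\Omega\setminus E_i$ differ by a set of capacity zero, and $K_1=K_2$ on $\U_1\times[0,R]$. If $E_i=\overline{D_i}$ with regular obstacles $D_i$, then $D_1=D_2$ and $h_1=h_2$ on $\partial D_1$.
\end{cor}

\begin{proof}
Theorem \ref{main} gives $H_0^1(\U_1)=H_0^1(\U_2)$, which is equivalent to the statement on capacity. The remaining claims are \eqref{E1} and \eqref{E3}.
\end{proof}

\begin{rem}
By Theorem \ref{hom}, it suffices to know $\Lambda^{\rm out}$ on a weakly-$*$ dense set of inputs, such as smooth ones. If $R$ is small, the equilibria do not reach the density $1$, so unbounded costs are covered after truncation at $z=1$. For real costs and obstacles in $\Oc$, Corollary \ref{hard} and analytic continuation in $z$ thus give the homogeneous Dirichlet theorem of \cite{DLZ}. The proof there derives a pointwise identity from orthogonality to all eigenfunctions, although the function being tested depends on the eigenvalue. Our argument does not use that step.
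\end{rem}

\section{Stability results related to obstacles of arbitrary topology}\label{s5}

\subsection{What no obstacle can imitate}

A cost cannot be recovered stably in a region that is almost sealed off by the obstacle. We therefore weight errors by the harmonic measure $p$. We also use $p$ to compare obstacles; for a regular obstacle, $\overline D=\{x\in\Omega:p(x)=0\}$. Neither the Hausdorff distance nor the number of components could serve this purpose, since adding a ball of vanishing radius does not change a $\gamma$-limit. Recall that $2N(x,z)=K(x,z)-K(x,0)$.

\begin{thm}\label{stab}
There is a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $\Omega,\Oc,q,T,\tau,\alpha,L,R$, such that (i) and (ii) hold for all $\g_1,\g_2\in\A_{L,R}$. Here $d=d_{\rm out}(\g_1,\g_2)$.
\begin{itemize}
\item[(i)] $\displaystyle\int(p_1+p_2)\max_{0\le z\le R}|N_1-N_2|\,dx\le\omega(d)$.
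\item[(ii)] With $\delta=\min\{\|h_1-h_2\|_\infty,\ \|K_1(\cdot,0)-K_2(\cdot,0)\|_\infty\}$,
\[
\|p_1-p_2\|+\int(p_1+p_2)\max_{0\le z\le R}|K_1-K_2|\,dx\le\omega(d+\delta).
\]
\end{itemize}
Without any knowledge of $\delta$, the following pointwise continuity remains.
\begin{itemize}
\item[(iii)] Let $\g_j,\g\in\A_{L,R}$, where $\g=(D,h,K)$ has a regular obstacle, and let $d_{\rm out}(\g_j,\g)\to0$. Then $p_j\to p$ in $L^2(\Omega)$, $h_j\to h$ uniformly on $\partial D$, and $K_j\to K$ uniformly on $(\Omega\setminus\overline D)\times[0,R]$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{hom}(ii) and the formula $p=q+G_\mu\Delta q$, the quantities $d$ and $\delta$ and both left sides are continuous on the compact space $\A_{L,R}\times\A_{L,R}$. It is therefore enough to show that each left side vanishes when the argument of $\omega$ does.

If $d=0$, the games are equivalent up to density $R$ by Theorem \ref{main}. Then \eqref{E1} gives $N_1=N_2$ on $\U\times[0,R]$, which proves (i).

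Suppose in addition that $\delta=0$. Then $\int f^2d\mu_1=\int f^2d\mu_2$ for all $f\in V$. If the tolls agree, this is \eqref{E2} applied to $f\theta^{-1/2}$. Otherwise it is \eqref{E1} at $z=0$. Now \eqref{E1} gives $K_1=K_2$ on $\U\times[0,R]$. The functions $p_i-q$ lie in $V$ and solve the same variational problem there, so $p_1=p_2$. This proves (ii).

In (iii), every limit point $(\mu',h',K')$ of $(\g_j)$ is equivalent to $\g$ up to density $R$. By \eqref{E2}, $\int f^2d\mu'=0$ for all $f\in V=H_0^1(\Omega\setminus\overline D)$. As above, $p'=p$ and $K'=K$ on $\U\times[0,R]$. By \eqref{E3}, $h'=h$ on $\partial D$. Compactness finishes the proof.
\end{proof}

In the model of \cite{DLZ} the toll is zero, so $\delta=0$. For that model, with homogeneous Dirichlet conditions, part (ii) answers our question affirmatively.

\subsection{What a cloud of obstacles can imitate}

The last theorem shows that $\delta$ cannot be dropped from (ii), and that the a priori bound on the tolls cannot be dropped from (iii). All its obstacles are regular. They consist of $D$ and finitely many small disjoint balls.

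\begin{thm}\label{trade}
Let $(D,h,K)\in\A_{L,R}$, where $D$ is a regular obstacle, possibly empty. Let $c\in C_c^\infty(\Oc\setminus\overline D)$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there are a toll $h'$ with $\|h'-h\|_{C^1}\le\epsilon$ and regular obstacles $D_j,D_j'$ such that
\[
d_{\rm full}\bigl((D_j,h,K),\,(D_j',h',K+c)\bigr)\to0 .
\]
\item[(ii)] If $c\ge0$, there are regular obstacles $D_j$ and Lipschitz tolls $h_j$, not uniformly bounded, such that
\[
d_{\rm full}\bigl((D_j,h_j,K-c),\,(D,h,K)\bigr)\to0 .
\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step I. Clouds of balls.}
For $0\le a\in C_c^\infty(\Oc\setminus\overline D)$, put $\mu_a=\infty_{\overline D}+a\,dx$. For this measure, $\U=\Omega\setminus\overline D$ and $V=H_0^1(\U)$. By (F2), applied in $\Omega\setminus\overline D$, the measure $\mu_a$ is a $\gamma$-limit of obstacles formed by adding to $D$ finitely many disjoint balls in $\Oc\setminus\overline D$. These obstacles are regular because $n\ge2$. Fix $\chi\in C_c^\infty(\Oc\setminus\overline D)$ with $\chi\ge0$ and $\chi=1$ on the support of $c$.

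\medskip
\emph{Step II. Proof of (i).}
For large $M$, put
\[
a=M\chi,\qquad a'=M\chi-\frac c2,\qquad h'=h+2\log\Bigl(1-\frac c{2M}\Bigr).
\]
Then $a'\ge0$ and $\|h'-h\|_{C^1}\le\epsilon$. Moreover,
\[
K+2a=(K+c)+2a',\qquad ae^{-h/2}=a'e^{-h'/2},
\]
and $h'=h$ near $\overline D\cup\partial\Omega$. So $(\mu_a,h,K)$ and $(\mu_{a'},h',K+c)$ are equivalent games in some class $\A_{L'}$. The first lies in $\A_{L,R}$. By Theorem \ref{main}(ii), both have the same single-valued map $\Lambda^{\rm full}$ on $\mathcal H_R$. Now approximate $\mu_a$ and $\mu_{a'}$ as in Step I, and apply Theorem \ref{hom}(ii).

\medskip
\emph{Step III. Proof of (ii).}
Put $h_j=h+j\chi$ and $a_j=c/\bigl(2(1-e^{-j/2})\bigr)$. As in Step II, the games
\[
\g_j'=(\mu_{a_j},h_j,K-c)\qquad\text{and}\qquad\g_j''=(\mu_{e^{-j/2}a_j},h,K)
\]
are equivalent and have the same single-valued Cauchy data. Since $e^{-j/2}a_j\to0$ uniformly, $\g_j''\to(D,h,K)$ in $\A_{L,R}$. Hence $d_{\rm full}(\g_j',(D,h,K))\to0$. For each $j$, Step I and Theorem \ref{hom}(ii) provide a regular obstacle $D_j$ with $d_{\rm full}((D_j,h_j,K-c),\g_j')\le1/j$. The triangle inequality completes the proof.
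\end{proof}

With $D=\emptyset$, part (ii) says that a game without any obstacle can be imitated, to any accuracy and for all inputs in $\mathcal H_R$ at once, by a game with a smaller running cost and many expensive exits.

\end{document}
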